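\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the convergence condition for feedback
optimization with closed-loop data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback optimizer needs a model of the steady-state gain of its plant,
and a least-squares model is biased when the data were recorded under
feedback. L{\o}vland, Imsland and Grimstad found a matrix inequality under
which the optimizer converges despite this bias. We give a short,
self-contained proof of their theorem. A weighted average of the plant and
controller equations has an error term which is uncorrelated with the
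input, so the limiting model can be read off without computing the
distribution or the covariance of the data. The argument needs no
Gaussian assumption and also proves the companion divergence result. We
restore a transpose which is missing from the printed inequality, and show
by example that it is needed.
\end{abstract}

\section{Introduction}
\subsection{Feedback optimization}
Feedback optimization steers a plant to its best steady state by running
an optimization algorithm on live measurements \cite{hauswirth}. In the
Online Approximate Gradient (OAG) method \cite{colombino}, the gradient of
the cost is evaluated at the measured output, and a model of the plant
gain turns it into a direction for the input. The model can be inaccurate,
provided that this direction still lowers the cost.

Operating records are a convenient source for such a model. If they were
collected with a controller in the loop, however, the recorded inputs are
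correlated with the disturbances, and least squares converges to the wrong
gain. L{\o}vland, Imsland and Grimstad \cite{lovland} determined this
limit for square linear plants. Their main result
\cite[Theorem~2]{lovland} is a condition on the recorded loop under which
OAG with the limiting model is globally asymptotically stable. The purpose
of this note is to prove that result more simply.

\subsection{Related work}
The proof in \cite{lovland} is the only earlier one that we know of. It
combines a Lyapunov argument with a formula for the limiting model, and
most of its work goes into the formula. It solves for the closed-loop map,
computes the joint Gaussian law of input and output, applies a maximum
likelihood consistency theorem and the Gaussian conditioning formula, and
finally reduces $\E[yu^\top]\E[uu^\top]^{-1}$ by a chain of matrix
identities.

Closed-loop bias itself is classical. That direct estimates are drawn
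from the plant towards the negative inverse of the controller is textbook
material; see \cite[Ch.~10]{soderstrom} and \cite[Sec.~9.4]{landau}. In
econometrics, the scalar counterpart is that a regression of quantity on
price returns a weighted average of the supply and demand slopes
\cite{working,leamer}. The standard general approach writes the bias as a
noise--input covariance times an inverse input covariance; see
\cite{forssell} and, recently, \cite[Lemma~1]{moffat}. That approach would
already shorten the proof in \cite{lovland} and remove its Gaussian
assumption. It still requires both covariances to be evaluated, one to be
inverted, and their product to be simplified.

The fact which lets us skip these steps is also classical: the
minimum-variance combination of two unbiased measurements is uncorrelated
with their difference. This is an instance of the orthogonality principle,
familiar from Hausman's specification test \cite[Lemma~2.1]{hausman}. We
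apply it to the plant and the controller, and verify the required instance
in one line.

\subsection{Contributions}
Our contribution is the proof of Theorem~\ref{thm:model}. There the single
identity \eqref{eq:orthogonality}, which involves neither the plant nor
the controller, replaces the covariance calculations. The Lyapunov
function and the final substitution are those of \cite{lovland}, and we
claim no novelty for them. We write them out so that no result of
\cite{lovland} is assumed.

Our hypotheses are weaker than the original ones. The signals need not be
Gaussian, and only the sum of the reference and disturbance covariances
must be positive definite. We state the convergence condition in the form
derived in the proof of \cite[Theorem~2]{lovland}. The display in that
theorem omits one transpose, without which the statement is false
(Example~\ref{ex:transpose}).

\subsection{Notation and standard facts}
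For symmetric matrices, $X\succ Y$ means that $X-Y$ is positive definite.
Solutions of differential equations are taken on their maximal forward
interval of existence. We use three textbook facts.
\begin{enumerate}
\item[(F1)] A differentiable convex function on $\R^n$ has a continuous
gradient \cite[Cor.~25.5.1]{rockafellar}.
\item[(F2)] If $f:\R^n\to\R^n$ is continuous, then $\dot u=f(u)$ has a
solution from every initial point, and a solution which stays in a compact
set exists for all $t\ge0$ \cite[Ch.~II]{hartman}.
\item[(F3)] If $\{z_t\}$ is stationary and ergodic and
$\E|h(z_1)|<\infty$, then $\frac1T\sum_{t=1}^Th(z_t)\to\E h(z_1)$ almost
surely. This is Birkhoff's theorem \cite[Ch.~6]{durrett}.
\end{enumerate}

\section{Convergence of feedback optimization}
\label{sec:oag}
\subsection{Setup}
Let the plant gain $G\in\R^{n\times n}$ be invertible, and let
$\bar w\in\R^n$ be a constant disturbance. (In \cite{lovland}, the gain is
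called both $G$ and $\Pi$.) Let the cost $\phi:\R^n\to\R$ be
differentiable, strictly convex and radially unbounded. Then $\phi$ has a
unique minimizer $y^\star$, which is the only zero of $\nabla\phi$, and the
optimal input is $u^\star=G^{-1}(y^\star-\bar w)$. Given a model
$\hat\Pi\in\R^{n\times n}$ and $\varepsilon>0$, the OAG dynamics are
\begin{equation}
\dot u=-\varepsilon\hat\Pi^\top\nabla\phi(y),\qquad y=Gu+\bar w.
\label{eq:oag}
\end{equation}
Solutions exist by (F1) and (F2), and $u^\star$ is an equilibrium. Our
statements concern all solutions, so uniqueness is not needed.

\subsection{Stability and alignment}
Part (i) below is \cite[Proposition~1]{lovland}.

\begin{proposition}[Model alignment]
\label{prop:alignment}
Let $A=\frac12(\hat\Pi G^\top+G\hat\Pi^\top)$.
\begin{enumerate}
\item[(i)] If $A\succ0$, then $u^\star$ is globally asymptotically stable
for \eqref{eq:oag}.
\item[(ii)] If $A\prec0$, then $\|u(t)\|\to\infty$ along every solution
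with $u(0)\ne u^\star$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $V(u)=\phi(Gu+\bar w)-\phi(y^\star)$. The sets $\{V\le a\}$, $a>0$, are
compact neighborhoods of $u^\star$ which shrink to $u^\star$ as $a\to0$.
Along a solution,
\[
\dot V=-\varepsilon\,\nabla\phi(y)^\top A\,\nabla\phi(y).
\]
In both cases $V$ is therefore monotone in time, and by (F1), $|\dot V|$
has a positive lower bound on each compact shell $\{a\le V\le b\}$ with
$a>0$. By (F2), no solution can stay in such a shell.

In case (i), $V$ is nonincreasing, which gives stability and existence
for all $t\ge0$. Since the solution stays in no shell, $V\to0$ and
$u\to u^\star$. In case (ii), $V$ is positive and nondecreasing. Since the
solution stays in no shell, $V\to\infty$ and $\|u\|\to\infty$.
\end{proof}

\section{Steady-state closed-loop identification}
\label{sec:identification}
\subsection{System and dataset}
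The data $(u_t,y_t)$, $t=1,\dots,T$, are steady states of the plant under
a controller with gain $K$, reference $r_t$ and disturbance $w_t$:
\begin{equation}
y_t=Gu_t+w_t,\qquad u_t=K(r_t-y_t).
\label{eq:loop}
\end{equation}
As in \cite{lovland}, $K$ is invertible and the sensitivity
$S=(I+GK)^{-1}$ exists. Hence the matrix
\begin{equation}
M:=G+K^{-1}=(I+GK)K^{-1}=(KS)^{-1}
\label{eq:M}
\end{equation}
is invertible.

The sequence of pairs $(r_t,w_t)$ is stationary and
ergodic.\footnote{Ergodicity of the pair is also how the hypothesis is used
in \cite[Sec.~III-D]{lovland}, and ergodicity of each sequence alone would
not suffice. Take $G=K=1$, $r_t$ i.i.d.\ standard normal, and
$w_t=2\xi r_t$ with an independent fair sign $\xi$. The two sequences are
ergodic and uncorrelated, but $\hat\Pi_T=(1+2\xi)/(1-2\xi)$ for all $T$.}
Dropping the time index, we assume finite second moments
$\Sigma_r=\E[rr^\top]$ and $\Sigma_w=\E[ww^\top]$, with
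\[
\E[rw^\top]=0,\qquad \Sigma_r+\Sigma_w\succ0.
\]
This includes the setting of \cite{lovland}, where the signals are
uncorrelated, zero-mean and Gaussian with $\Sigma_r,\Sigma_w\succ0$. The
signal-to-noise ratio is
\[
\Lambda=\Sigma_r(\Sigma_r+\Sigma_w)^{-1}.
\]

The model is fitted by least squares:
\begin{equation}
\hat\Pi_T\in\operatorname*{argmin}_{P\in\R^{n\times n}}
\sum_{t=1}^T\|y_t-Pu_t\|^2.
\label{eq:ls}
\end{equation}
This is the maximum likelihood estimator of \cite{lovland}, because the
log-density of $\mathcal N(Pu,\sigma^2I)$ at $y$ is a constant minus
$\|y-Pu\|^2/(2\sigma^2)$.

\subsection{Model convergence}
The plant and the controller each give a noisy linear relation between
$u$ and $y$. We take their weighted average and their difference.

\begin{theorem}[Model convergence; cf.\ {\cite[Theorem~1]{lovland}}]
\label{thm:model}
Almost surely, $\hat\Pi_T$ is unique for all large $T$ and converges to
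\begin{equation}
\hat\Pi:=\Lambda G-(I-\Lambda)K^{-1}.
\label{eq:limit}
\end{equation}
\end{theorem}

\begin{proof}
Write \eqref{eq:loop} as
\[
y=Gu+w,\qquad y=-K^{-1}u+r.
\]
Averaging these equations with weights $\Lambda$ and $I-\Lambda$ gives
\[
y=\hat\Pi u+e,\qquad e:=\Lambda w+(I-\Lambda)r,
\]
and subtracting them gives $Mu=r-w$. Since
$\Lambda(\Sigma_r+\Sigma_w)=\Sigma_r$,
\begin{equation}
\E[e(r-w)^\top]=(I-\Lambda)\Sigma_r-\Lambda\Sigma_w=0.
\label{eq:orthogonality}
\end{equation}
Now $u$ is an invertible linear image of $r-w$, whose second moment is
$\Sigma_r+\Sigma_w\succ0$. Thus $\E[eu^\top]=0$ and $\E[uu^\top]\succ0$.
The normal equations of \eqref{eq:ls},
$\sum_t(y_t-\hat\Pi_Tu_t)u_t^\top=0$, read
\[
(\hat\Pi_T-\hat\Pi)\,\frac1T\sum_{t=1}^Tu_tu_t^\top
=\frac1T\sum_{t=1}^Te_tu_t^\top.
\]
By (F3), almost surely the average on the left tends to an invertible
matrix and the average on the right tends to zero. Both claims follow.
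\end{proof}

\section{Stability conditions}
We keep the assumptions of Sections~\ref{sec:oag}
and~\ref{sec:identification}, and run \eqref{eq:oag} with the almost sure
limit $\hat\Pi$ of the fitted models. Define
\[
B=(I-\Lambda)(KS)^{-1}.
\]

\begin{theorem}[OAG convergence; cf.\ {\cite[Theorem~2]{lovland}}]
\label{thm:main}
If
\begin{equation}
\tfrac12BG^\top+\tfrac12GB^\top\prec GG^\top,
\tag{C}\label{eq:C}
\end{equation}
then \eqref{eq:oag} is globally asymptotically stable, and its equilibrium
$u^\star$ satisfies $Gu^\star+\bar w=\operatorname{argmin}\phi$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:model} and \eqref{eq:M}, we have
$G-\hat\Pi=(I-\Lambda)M=B$. Hence
\begin{equation}
A=GG^\top-\tfrac12BG^\top-\tfrac12GB^\top.
\label{eq:A}
\end{equation}
So \eqref{eq:C} says that $A\succ0$, and
Proposition~\ref{prop:alignment}(i) applies.
\end{proof}

\begin{cor}[OAG divergence; cf.\ {\cite[Corollary~1]{lovland}}]
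If
\begin{equation}
\tfrac12BG^\top+\tfrac12GB^\top\succ GG^\top,
\tag{C$'$}\label{eq:Cprime}
\end{equation}
then $\|u(t)\|\to\infty$ along every solution of \eqref{eq:oag} with
$u(0)\ne u^\star$. In particular, $u^\star$ is unstable.
\end{cor}

\begin{proof}
By \eqref{eq:A}, $A\prec0$. Apply Proposition~\ref{prop:alignment}(ii).
\end{proof}

This completes the proofs, and it remains to explain the transpose.
Condition \eqref{eq:C} is exactly the inequality reached in the proof of
\cite[Theorem~2]{lovland}. Its second term expands to
$\frac12G(KS)^{-\top}(I-\Lambda)^\top$, whereas the displays of
\eqref{eq:C} and \eqref{eq:Cprime} in \cite{lovland} have $I-\Lambda$ as
the last factor. The two versions agree when $\Lambda$ is symmetric, that
is, when $\Sigma_r$ and $\Sigma_w$ commute. This covers the scalar case and
the numerical example of \cite{lovland}. In general the transpose is
needed, even if the untransposed expression happens to be symmetric.

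\begin{example}[The transpose cannot be dropped]
\label{ex:transpose}
Let $n=2$, $G=I$ and
\begin{gather*}
K=\frac12\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\\
\Sigma_r=\begin{bmatrix}12&3\\3&1\end{bmatrix},\qquad
\Sigma_w=\begin{bmatrix}28&9\\9&3\end{bmatrix}.
\end{gather*}
Both covariances are positive definite. The gains come from a stable loop:
the plant $I/(s+1)$ with the constant controller $K$ has closed-loop poles
$(-1\pm i)/2$. We find
\[
I-\Lambda=\frac14\begin{bmatrix}1&6\\0&3\end{bmatrix},\qquad
M=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
The untransposed left-hand side is
\[
\tfrac12(I-\Lambda)M+\tfrac12M^\top(I-\Lambda)
=\frac14\begin{bmatrix}3&1\\1&-3\end{bmatrix}.
\]
Its eigenvalues are $\pm\sqrt{10}/4$, so it is $\prec I=GG^\top$. However,
\[
\hat\Pi=I-(I-\Lambda)M=\frac14\begin{bmatrix}-2&1\\-3&4\end{bmatrix}
\]
has determinant $-5/16$, and hence a negative eigenvalue. With
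$\phi(y)=\frac12\|y\|^2$ and $\bar w=0$, the dynamics \eqref{eq:oag} are
$\dot u=-\varepsilon\hat\Pi^\top u$, which is unstable.
\end{example}

\section{Concluding remarks}
Closed-loop data satisfy the plant equation, the controller equation, and
every weighted average of the two. Least squares selects the average whose
error is uncorrelated with the input. Because the input is an invertible
image of $r-w$, the weight can be found from the two external signals
alone. This explains why $\Lambda$ does not depend on $G$ or $K$, and why
the closed-loop covariances never have to be computed.

Ergodicity was used only to pass to the limit in the normal equations.
The same proof therefore applies to any record, random or not, whose
sample averages of $r_tr_t^\top$, $w_tw_t^\top$ and $r_tw_t^\top$ tend to
$\Sigma_r$, $\Sigma_w$ and $0$.

\end{document}
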